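\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ts}{\hat\theta_*}

\title{A Short Proof of the Performance Bound for\\ Temporal Difference Learning With Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tian, Paschalidis and Olshevsky showed that Neural Temporal Difference (TD) Learning, projected onto a ball of constant radius, reaches an error of $O(\epsilon)+\tilde O(1/\sqrt m)$. Here $m$ is the width and $\epsilon$ is the best approximation error in the ball. We give a short proof of their theorem, for every depth and for both i.i.d.\ and Markov sampling. It does not use the Hessian bound for deep networks on which the original proof rests. The required near-linearity follows from the symmetry between hidden neurons and Gaussian concentration. The proof also removes a factor of $\log T$ from the Markov rate.
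\end{abstract}

\section{Introduction}

TD learning \citep{sutton} estimates the value function of a policy from observed transitions. For linear approximation, convergence was established by \citet{tvr}, and finite-time bounds under Markov sampling by \citet{bhandari}. The analysis of wide neural networks in this setting began with \citet{cai}, \citet{xu} and \citet{cayci}.

\citet{tian} obtained a bound for any depth, with a projection radius that does not shrink with the width. Their proof uses twelve lemmas. It splits the mean update into three parts at an intermediate parameter, and treats Markov noise by going back one mixing time. The hardest of the lemmas, a uniform $\tilde O(1/\sqrt m)$ bound on the Hessian of the network, is quoted from \citet{lzb}, who prove it by estimating third-order tensors layer by layer. \citet{banerjee} and \citet{zhou} give further Hessian bounds of this kind. \citet{ke} use the same smoothness property to obtain a faster rate for Neural TD under an additional spectral assumption. We are not aware of an earlier simplification of the theorem of \citet{tian}.

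In this paper we prove that theorem from four short lemmas, which include all the network estimates. The only outside results are two textbook inequalities for Gaussian vectors, stated in Eq.~(\ref{eq:opnorm}) and Eq.~(\ref{eq:conc}).

The main technical difference is the way we bound the entries of the backpropagated vectors. Most entries are bounded, by counting. By symmetry, each particular entry is then bounded with probability at least $1/2$. By concentration, the initialization is close to a point at which that entry is bounded. Moving from that point to the initialization takes only the perturbation estimate that is needed for the training ball anyway.

\section{Preliminaries}

\subsection{Markov Decision Processes}

A fixed policy in a finite Markov decision process determines a transition matrix $P$ on the state space $S\subset\R^d$ and an expected reward $r:S\to\R$. Let $\mu$ be the stationary distribution and $\gamma\in(0,1)$ the discount factor. We identify functions on $S$ with vectors, multiply them pointwise, and write $\mu(f)=\sum_s\mu(s)f(s)$. The value function $V^*$ is the solution of $(I-\gamma P)V^*=r$.

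\begin{assumption}\label{as:bounded}
Every state satisfies $\|s\|\le1$ and $|r(s)|\le r_{\max}$.
\end{assumption}

In particular, $\|V^*\|_\infty\le r_{\max}/(1-\gamma)$.

\subsection{Markov Chain Noise Model}

At time $t$ the algorithm sees a state $s_t$ and a successor $s_t'$ drawn from $P(\cdot|s_t)$. Under \emph{i.i.d.\ sampling}, $s_t$ is drawn from $\mu$ independently of the past. Under \emph{Markov sampling}, $s_0\sim\mu$ and $s_{t+1}=s_t'$. Either way, each $s_t$ has law $\mu$.

\begin{assumption}\label{as:mix}
For some $C>0$ and $\beta\in(0,1)$, we have $\|P^t_{s,:}-\mu\|_{\rm TV}\le C\beta^t$ for all $s\in S$ and $t\ge0$.
\end{assumption}

\subsection{$D$-norm and Dirichlet Norm}

Errors are measured by the quadratic form of \citet{ollivier},
\[
\cN(f)=(1-\gamma)\|f\|_D^2+\gamma\|f\|_{\rm Dir}^2,
\]
where $\|f\|_D^2=\mu(f^2)$ and $\|f\|_{\rm Dir}^2=\frac12\sum_{s,s'}\mu(s)P(s'|s)(f(s')-f(s))^2$.

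\subsection{Neural Network Based Approximation}

The network has $K$ hidden layers of width $m$:
\[
x^{(0)}=s,\qquad x^{(k)}=\frac1{\sqrt m}\,\sigma\big(\theta^{(k)}x^{(k-1)}\big),\qquad V(s,\theta)=\kappa\, b^Tx^{(K)}.
\]
The output weights $b$ form an arbitrary fixed vector with $\|b\|_\infty\le1$. The trained parameter $\theta$ lists the entries of $\theta^{(1)},\dots,\theta^{(K)}$, and $\|\theta\|$ is its Euclidean norm. We write $V(\theta)$ for the function $V(\cdot,\theta)$ and $\nabla$ for the gradient in $\theta$.

We allow both $\kappa=m^{-1/2}$ and $\kappa=1$, because both occur in \citet{tian}. The first is the definition in their Section~2.4. The second is the usual neural tangent scaling, which is the one in their Appendix~B and in the Hessian bound they quote.

\begin{assumption}\label{as:act}
The activation $\sigma$ is differentiable, $|\sigma'|\le l$, and $\sigma'$ is $c_0$-Lipschitz.
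\end{assumption}

The initial point $\theta_0$ has independent $N(0,1)$ entries. We use two standard facts about this distribution. First, an $m\times m'$ matrix $X$ with independent $N(0,1)$ entries satisfies \citep[Theorem II.13]{ds}
\begin{equation}\label{eq:opnorm}
\Prob\big(\|X\|_{\rm op}>\sqrt m+\sqrt{m'}+u\big)\le e^{-u^2/2},\qquad u\ge0.
\end{equation}
Second, Gaussian concentration \citep{borell,ledoux} says that for every closed set $F$ with $\Prob(\theta_0\in F)\ge1/2$,
\begin{equation}\label{eq:conc}
\Prob\big({\rm dist}(\theta_0,F)>\lambda\big)\le e^{-\lambda^2/2},\qquad\lambda\ge0.
\end{equation}

\subsection{Neural TD}

Let $\Theta=\{\theta:\|\theta-\theta_0\|\le\omega\}$, where $\omega$ is a constant. With step-size $\alpha$, projected Neural TD is the iteration
\[
\delta_t=r(s_t)+\gamma V(s_t',\theta_t)-V(s_t,\theta_t),\qquad
g_t=\delta_t\nabla V(s_t,\theta_t),\qquad
\theta_{t+1}={\rm Proj}_\Theta(\theta_t+\alpha g_t).
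\]
The iterates are compared with a point $\ts\in\Theta$ such that $\|V(\ts)-V^*\|_\infty\le\epsilon$. This point may depend on $\theta_0$.

\section{The Main Result}

As in \citet{tian}, the initial matrices must have norm $O(\sqrt m)$.

\begin{assumption}\label{as:init}
For a constant $a$, the point $\theta_0$ lies in $\cG=\{\theta:\max_k\|\theta^{(k)}\|_{\rm op}\le a\sqrt m\}$.
\end{assumption}

Increasing $a$ only weakens this assumption, so we take $a\ge2+\sqrt{d/m}+2\sqrt K$. Then Eq.~(\ref{eq:opnorm}) gives
\begin{equation}\label{eq:G}
\Prob(\theta_0\notin\cG)\le Ke^{-2Km}<1/4.
\end{equation}
Constants in $O(\cdot)$ depend only on $K,a,\omega,l,c_0,|\sigma(0)|$ and $r_{\max}$. The expectation $\E$ is over the samples, with $\theta_0$ fixed. We write $\log_+C=\max\{\log C,0\}$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:bounded}, \ref{as:mix} and \ref{as:act} hold, and let $1\le\lambda\le\sqrt m$. There is a set $\cE$ with $\Prob(\theta_0\in\cE)\le Km^{3/2}e^{-\lambda^2/2}$, empty if $\kappa=m^{-1/2}$, such that the following holds for every $\theta_0\notin\cE$ satisfying Assumption \ref{as:init}, every $\alpha>0$ and every $T\ge1$.
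\begin{enumerate}
\item[(a)] With i.i.d.\ sampling,
\[
\frac1T\sum_{t=0}^{T-1}\E\big[\cN(V(\theta_t)-V(\ts))\big]
\le\frac{\|\theta_0-\ts\|^2}{2\alpha T}+O(\epsilon)+O\Big(\frac{\lambda^{K-1}}{\sqrt m}\Big)+O(\alpha\epsilon^2)+\frac{O(\alpha)}{(1-\gamma)^2}.
\]
\item[(b)] With Markov sampling, the same bound holds after adding
\[
O\Big(\alpha\,\frac{1+\log_+C}{1-\beta}\Big(\epsilon+\frac1{1-\gamma}\Big)\Big).
\]
\end{enumerate}
\end{theorem}

This contains Theorem 3.1 of \citet{tian}. Take $\lambda=\max\{1,\log m\}$. The width term is then $\tilde O(1/\sqrt m)$, the probability of $\cE$ decays faster than any power of $m$, and (a) is their part (a). The additional term in their part (b) is
\[
O\Big(\alpha\,\frac{\log(C/\alpha)}{1-\beta}\Big(\epsilon^2+\frac1{(1-\gamma)^2}\Big)\Big).
\]
To compare the two, we may assume $|S|\ge2$, since otherwise the sampling models coincide. Assumption \ref{as:mix} at $t=0$ then gives $C\ge1/2$. For $\alpha\le1/6$ it follows that $1+\log_+C\le2\log(C/\alpha)$, and together with $\epsilon\le1+\epsilon^2$ this bounds our term by theirs. For $\alpha>1/6$ no additional term is needed, because the left-hand side is always $O(1)$, by Eq.~(\ref{eq:trivial}) below.

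Their two special cases follow on setting $\alpha=T^{-1/2}$ and $\epsilon\le1$. Under Markov sampling we obtain
\[
\frac{\|\theta_0-\ts\|^2}{2\sqrt T}+O(\epsilon)+\tilde O\Big(\frac1{\sqrt m}\Big)+O\Big(\frac{1+\log_+C}{(1-\gamma)^2(1-\beta)\sqrt T}\Big),
\]
which has no factor of $\log T$. Their Assumption 2.5, on the entries of the initial activations, is not needed.

The original statement has no exceptional set, and for the scaling in which it is stated, $\kappa=m^{-1/2}$, neither does ours. That case turns out to be degenerate: the network varies by only $O(m^{-1/2})$ over $\Theta$, so the left-hand side is $O(1/m)$ whatever the algorithm does. The substantial case is $\kappa=1$. There an exceptional set is unavoidable, as Section \ref{sec:example} shows.

\section{Distinguishing Features of the Analysis}

\paragraph{The network.}
The TD argument needs to know two things about the network: its gradient is bounded on $\Theta$, and the oscillation
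\[
\eta(s)=\sup_{\theta,\theta'\in\Theta}\|\nabla V(s,\theta)-\nabla V(s,\theta')\|
\]
is small on average under $\mu$. Subtracting the backpropagation equations at two parameters bounds $\eta(s)$ in terms of the largest backpropagated entry at $\theta_0$. Such layerwise perturbation is standard \citep{du}, and the role of the largest entry was identified by \citet{lzb}.

The difficulty is to bound that entry, since the forward and backward passes use the same weights. If $b$ had independent random signs, Hoeffding's inequality would suffice, but the theorem allows any $b$. The related estimates of \citet{allenzhu}, \citet{huang}, \citet{lzb} and \citet{zhou} are all stated for random output weights. Lemma \ref{lem:flat} handles every $b$ by symmetry and concentration, with no need to separate the two passes. Comparing a random point with a nearby point of a set of measure $1/2$ is a classical device \citep{ledoux}. We have not seen it used for this purpose.

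\paragraph{The TD iteration.}
We start from the regret inequality of \citet{zinkevich} and average over the successor $s_t'$ first. Up to errors $O(\epsilon+\eta(s_t))$, what remains is a bounded scalar function $\varphi_t$ evaluated at $s_t$. Its mean under $\mu$ is the error $\cN$, by the identity that underlies \citet{ollivier}, \citet{liuolsh} and \citet{tian}. The mean-path update and its three-part splitting are not needed.

\paragraph{The Markov noise.}
We write $\varphi_t$ as the sum of its past increments and let each increment mix for the time that has elapsed since it was made. There is no lag to tune and no initial period to treat separately. This is an unrolled form of the Poisson equation method \citep{bmp}, recently applied to linear TD by \citet{lee}. The combination of a regret bound with slowly moving iterates for dependent data appears in \citet{agarwal}.

\section{An Example}\label{sec:example}

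This section is not part of the proof. It shows that for $\kappa=1$, bounds on the initial weights and activations alone do not imply the theorem.

Take the single state $s=1$, $K=2$, $\omega=2$ and the bounded activation $\sigma(z)=1+\sin z$. Let $m$ be even and let $b\in\{\pm1\}^m$ have zero sum. Set every entry of $\theta_0^{(1)}$ to $-\pi/2$, and let $\theta_0^{(2)}$ have first column $b$ and all other columns zero. Both matrices have norm less than $2\sqrt m$. Since $\sigma(-\pi/2)=\sigma'(-\pi/2)=0$, we have $V(s,\theta_0)=0$ and $\nabla V(s,\theta_0)=0$, so the algorithm never moves.

Obtain $\ts$ by changing the first entry of $\theta^{(1)}_0$ to $0$. Then $V(s,\ts)=\sqrt m\sin(1/\sqrt m)\ge\sin1$. With reward $r=(1-\gamma)V(s,\ts)$ we have $\epsilon=0$, yet the error is at least $(1-\gamma)\sin^21$ at every step. The bound therefore fails for $\alpha=T^{-1/2}$ and large $m$ and $T$. For such $m$ and $T$, continuity shows that it fails on a neighborhood of $\theta_0$, which has positive probability.

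\section{Conclusions}

The bound of \citet{tian} follows from one perturbation estimate, the symmetry between neurons, and two telescoping sums. The argument covers every fixed depth and arbitrary bounded output weights, and neither its constants nor its failure probability depend on the number of states.

\appendix

\section{Proof of the Main Result}

\subsection{Useful Lemmas}

The first two lemmas concern the network with $\kappa=1$. Fix a state $s$, and put $W_k=\theta^{(k)}/\sqrt m$ and $h_k=\sqrt m\,x^{(k)}$. With $\odot$ the entrywise product, the forward and backward passes are
\begin{align*}
h_0&=\sqrt m\,s,& z_k&=W_kh_{k-1},& h_k&=\sigma(z_k),\\
p_K&=b,& q_k&=\sigma'(z_k)\odot p_k,& p_{k-1}&=W_k^Tq_k.
\end{align*}
Here $p_k$ and $q_k$ are the gradients of $b^Th_K=\sqrt m\,V(s,\theta)$ in $h_k$ and $z_k$. Hence
\begin{equation}\label{eq:grad}
\nabla_{\theta^{(k)}}V(s,\theta)=q_kh_{k-1}^T/m.
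\end{equation}
A superscript $0$ marks a value at $\theta_0$, and $\Delta$ is the value at $\theta$ minus the value at $\theta_0$. Let
\[
M_k=\max\{1,\|p_k^0\|_\infty,\dots,\|p_K^0\|_\infty\},
\]
so that $M_1\ge\dots\ge M_K=1$.

\begin{lemma}\label{lem:pert}
Let $\theta_0\in\cG$ and $\|\theta-\theta_0\|\le\rho\le\omega+\sqrt m$. Then, for $1\le k\le K$,
\begin{enumerate}
\item[(a)] $\|p_k\|=O(\sqrt m)$ and $\|\Delta p_{k-1}\|=O(\rho M_k)$;
\item[(b)] $\|\nabla V(s,\theta)\|=O(1)$ and $\|\nabla V(s,\theta)-\nabla V(s,\theta_0)\|=O(\rho M_1/\sqrt m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|\Delta W_k\|_{\rm op}\le\rho/\sqrt m$, so $\|W_k\|_{\rm op}\le a+\omega+1$. Also $\|h_0\|,\|b\|\le\sqrt m$, $|\sigma(z)|\le|\sigma(0)|+l|z|$ and $|\sigma'|\le l$. Thus every $h_k$, $p_k$ and $q_k$ has norm $O(\sqrt m)$, both at $\theta$ and at $\theta_0$. Subtracting the recursions at the two points gives
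\begin{align*}
\Delta z_k&=W_k\Delta h_{k-1}+(\Delta W_k)h_{k-1}^0,\\
\Delta q_k&=\sigma'(z_k)\odot\Delta p_k+\big(\sigma'(z_k)-\sigma'(z_k^0)\big)\odot p_k^0,\\
\Delta p_{k-1}&=W_k^T\Delta q_k+(\Delta W_k)^Tq_k^0.
\end{align*}
The two terms containing $\Delta W_k$ have norm $O(\rho)$. Since $\Delta h_0=0$ and $\|\Delta h_k\|\le l\|\Delta z_k\|$, the first line gives $\|\Delta z_k\|,\|\Delta h_k\|=O(\rho)$ by upward induction. The last term of the second line therefore has norm at most $c_0\|\Delta z_k\|\,\|p_k^0\|_\infty=O(\rho M_k)$. Since $\Delta p_K=0$, the last two lines give $\|\Delta q_k\|,\|\Delta p_{k-1}\|=O(\rho M_k)$ by downward induction. This proves (a). Part (b) follows from Eq.~(\ref{eq:grad}) and
\[
\|\Delta(q_kh_{k-1}^T)\|_F\le\|\Delta q_k\|\,\|h_{k-1}\|+\|q_k^0\|\,\|\Delta h_{k-1}\|=O(\rho M_1\sqrt m).\qedhere
\]
\end{proof}

The next lemma uses this estimate twice: with radius $\lambda$ to bound $M_1$, and with radius $\omega$ to bound the oscillation $\eta(s)=\sup_{\theta,\theta'\in\Theta}\|\nabla V(s,\theta)-\nabla V(s,\theta')\|$.

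\begin{lemma}\label{lem:flat}
Let $1\le\lambda\le\sqrt m$. There is a set $\cE$ of probability at most $Km^{3/2}e^{-\lambda^2/2}$ such that $\mu(\eta)=O(\lambda^{K-1}/\sqrt m)$ whenever $\theta_0\in\cG\setminus\cE$.
\end{lemma}

\begin{proof}
Fix $s$. By Lemma \ref{lem:pert}(a), there is a constant $c>0$ with $\|p_k\|\le c\sqrt m$ throughout $\cG$. For $1\le k<K$ and $1\le i\le m$, define the closed set
\[
F_{k,i}=\{\theta:|p_{k,i}(\theta)|\le2c\},
\]
where $p_{k,i}$ is the $i$th entry of $p_k$. At a point of $\cG$, at most $m/4$ entries of $p_k$ exceed $2c$ in absolute value. So by Eq.~(\ref{eq:G}),
\[
\frac1m\sum_{i=1}^m\Prob(F_{k,i})\ge\frac34\,\Prob(\cG)>\frac12.
\]
Now apply one permutation to the rows of $\theta^{(k)}$ and to the columns of $\theta^{(k+1)}$. This preserves the Gaussian law, leaves $z_{k+1}$ and $q_{k+1}$ unchanged, and permutes the entries of $p_k$. The sets $F_{k,1},\dots,F_{k,m}$ thus have the same probability, which must exceed $1/2$.

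By Eq.~(\ref{eq:conc}), outside a set $\cE_s$ of probability at most $Kme^{-\lambda^2/2}$, the point $\theta_0$ is within distance $\lambda$ of every $F_{k,i}$. Let $\theta_0\in\cG\setminus\cE_s$. Given $k$ and $i$, apply Lemma \ref{lem:pert}(a) with $\rho=\lambda$ to a nearest point $\theta\in F_{k,i}$:
\[
|p_{k,i}^0|\le2c+\|\Delta p_k\|=O(\lambda M_{k+1}).
\]
Hence $M_k=O(\lambda M_{k+1})$, and $M_1=O(\lambda^{K-1})$. Lemma \ref{lem:pert}(b) with $\rho=\omega$ now gives $\eta(s)=O(\lambda^{K-1}/\sqrt m)$.

Finally, let $\cE$ be the set of $\theta_0$ for which the states $\{s:\theta_0\in\cE_s\}$ have $\mu$-mass greater than $m^{-1/2}$. Markov's inequality gives the stated probability. For $\theta_0\in\cG\setminus\cE$ these states contribute only $O(m^{-1/2})$ to $\mu(\eta)$, because $\eta=O(1)$ at every state by Lemma \ref{lem:pert}(b).
\end{proof}

The other two lemmas concern the Markov chain. The first is the known identity for $\cN$.

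\begin{lemma}\label{lem:N}
Every $f:S\to\R$ satisfies $\cN(f)=\mu\big(f\cdot(I-\gamma P)f\big)$.
\end{lemma}

\begin{proof}
Expanding the square and using stationarity gives $\|f\|_{\rm Dir}^2=\mu(f^2)-\mu(f\cdot Pf)$. Substitute this in the definition of $\cN$.
\end{proof}

\begin{lemma}\label{lem:markov}
Under Markov sampling, let $\varphi_t:S\to\R$ be determined by $s_0,\dots,s_t$. Suppose that $\varphi_0$ is deterministic and that $\|\varphi_j-\varphi_{j-1}\|_\infty\le\xi$ for all $j\ge1$. Then, for every $t$,
\[
\E[\mu(\varphi_t)-\varphi_t(s_t)]\le2\xi\,\frac{2+\log_+C}{1-\beta}.
\]
\end{lemma}

\begin{proof}
Write $\varphi_t=\varphi_0+\sum_{j=1}^t\psi_j$ with $\psi_j=\varphi_j-\varphi_{j-1}$. The term $\varphi_0$ contributes zero, since $s_t\sim\mu$. Given $s_0,\dots,s_j$, the function $\psi_j$ is fixed and $s_t$ has law $P^{t-j}_{s_j,:}$. Therefore
\[
\E[\mu(\varphi_t)-\varphi_t(s_t)]=\sum_{j=1}^t\E\big[\mu(\psi_j)-(P^{t-j}\psi_j)(s_j)\big]\le2\xi\sum_{i\ge0}\min\{1,C\beta^i\}.
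\]
For $i_0=\lceil(\log_+C)/(1-\beta)\rceil$ we have $C\beta^{i_0}\le1$, so the last sum is at most $i_0+1/(1-\beta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Fix $\theta_0\in\cG$. By Lemma \ref{lem:pert}(b), $\|\nabla V(s,\theta)\|\le L$ on $S\times\Theta$ for some $L=O(\kappa)$. Put $H=2\omega L$, and define the following functions on $S$:
\[
f_t=V(\theta_t)-V(\ts),\qquad u_t=\langle\nabla V(\cdot,\theta_t),\theta_t-\ts\rangle,\qquad e=V(\ts)-V^*,\qquad \varphi_t=f_t\cdot(I-\gamma P)f_t.
\]
The ball $\Theta$ is convex and has diameter $2\omega$. The mean value theorem, applied at each state, gives the pointwise bounds
\begin{equation}\label{eq:pointwise}
|f_t|\le H,\qquad|u_t|\le H,\qquad|u_t-f_t|\le2\omega\eta.
\end{equation}
The operator $I-\gamma P$ at most doubles the sup norm, so by Lemma \ref{lem:N},
\begin{equation}\label{eq:trivial}
\cN(f_t)=\mu(\varphi_t)\le2H^2=O(\kappa^2).
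\end{equation}
This proves the theorem for $\kappa=m^{-1/2}$, with $\cE$ empty. From now on let $\kappa=1$, and let $\theta_0$ lie outside the set $\cE$ of Lemma \ref{lem:flat}.

Since $V(\theta_t)=V^*+e+f_t$, we have $\|g_t\|\le L|\delta_t|\le\Gamma$ for a deterministic $\Gamma=O(\epsilon+1/(1-\gamma))$. Projection does not increase the distance to $\ts$, so
\[
\|\theta_{t+1}-\ts\|^2\le\|\theta_t-\ts\|^2+2\alpha\,\delta_tu_t(s_t)+\alpha^2\Gamma^2.
\]
Summing over $t$ gives
\begin{equation}\label{eq:regret}
-\frac1T\sum_{t=0}^{T-1}\delta_tu_t(s_t)\le\frac{\|\theta_0-\ts\|^2}{2\alpha T}+\frac{\alpha\Gamma^2}2.
\end{equation}
Because $r=(I-\gamma P)V^*$, the conditional mean of $-\delta_t$ given $\theta_t$ and $s_t$ is the value of $(I-\gamma P)(f_t+e)$ at $s_t$. By Eq.~(\ref{eq:pointwise}), at every state,
\begin{align*}
u_t\cdot(I-\gamma P)(f_t+e)&=\varphi_t+(u_t-f_t)\cdot(I-\gamma P)f_t+u_t\cdot(I-\gamma P)e\\
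&\ge\varphi_t-4\omega H\eta-2H\epsilon.
\end{align*}
Taking expectations in Eq.~(\ref{eq:regret}) and using $s_t\sim\mu$, we obtain
\begin{equation}\label{eq:final}
\frac1T\sum_{t=0}^{T-1}\E[\varphi_t(s_t)]\le\frac{\|\theta_0-\ts\|^2}{2\alpha T}+2H\epsilon+4\omega H\mu(\eta)+\frac{\alpha\Gamma^2}2.
\end{equation}
By Lemma \ref{lem:flat}, the right-hand side has the form claimed in (a).

Under i.i.d.\ sampling, $s_t$ is independent of $\theta_t$. Hence $\E[\varphi_t(s_t)]=\E[\mu(\varphi_t)]=\E[\cN(f_t)]$, which proves (a).

Under Markov sampling, $\varphi_0$ is deterministic and $\varphi_j$ is determined by $s_0,\dots,s_j$. Moreover $\|\theta_j-\theta_{j-1}\|\le\alpha\Gamma$, so
\[
\|\varphi_j-\varphi_{j-1}\|_\infty\le4H\|f_j-f_{j-1}\|_\infty\le4HL\alpha\Gamma.
\]
Lemma \ref{lem:markov} then gives
\[
\E[\cN(f_t)]\le\E[\varphi_t(s_t)]+8HL\alpha\Gamma\,\frac{2+\log_+C}{1-\beta}.
\]
Averaging over $t$ and applying Eq.~(\ref{eq:final}) proves (b).
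\end{proof}

\end{document}
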